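\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\M}{\mathcal{M}_2}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Policy Iteration for Linear Time-Delay Systems:
A Telescoping Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Cui, Pang and Jiang for model-based policy iteration (PI) in the linear quadratic control of systems with a constant state delay. As in that theorem, the system is exponentially detectable, the initial controller is admissible, and the iterates are given solutions of the policy evaluation equations. We prove that every controller is admissible, that the value functionals decrease to the optimal one, and that their kernels and the feedback gains converge uniformly. The key observation is that the squared policy update is bounded by a constant times the decrease of the value functional, so that the errors telescope along any fixed trajectory of finite cost. Neither the theory of Riccati equations nor a compactness argument is used. The same estimate gives a global geometric rate for the value functionals.
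\end{abstract}

\section{Introduction}
The linear quadratic (LQ) optimal controller of a time-delay system is classically described by an infinite-dimensional Riccati equation \cite{Ross,CZ}. Policy iteration (PI) replaces this nonlinear equation by a sequence of linear ones. For delay-free systems its convergence was proved by Kleinman \cite{Kleinman}. Related iterations have been applied to finite-horizon delay problems \cite{KB} and to Riccati equations in Hilbert space \cite{CR,BSZ}. Cui, Pang and Jiang \cite{CPJ} formulated infinite-horizon PI directly for the kernels of the value functional of a time-delay system, and built a data-driven algorithm on it. Their main result \cite[Theorem~1]{CPJ} states that model-based PI preserves admissibility, decreases the cost, and converges to the optimum. Its proof also asserts that the kernels converge uniformly, which the data-driven analysis requires.

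The proof in \cite{CPJ} follows Kleinman's route. Stability is obtained from Datko's lemma. The monotone convergence theorem for operators then produces a limit, the evaluation equations are passed to that limit, and the limit is identified by the uniqueness of the Riccati solution. Uniform convergence is finally drawn from equicontinuity. More recently, Reis \cite[Theorem~6.5]{Reis} proved strong convergence of a Newton--Kleinman iteration for a much larger class of systems, with unbounded control and observation operators. He also constructs the monotone limit first, but identifies it by comparison with an arbitrary trajectory of finite cost. Strong operator convergence by itself does not give uniform convergence of the kernels.

In this paper, the comparison with a finite-cost trajectory is made before any limit is taken. This simplifies the proof in two places. Firstly, the error in the comparison is a squared policy update, which the Cauchy--Schwarz inequality bounds by the difference of two consecutive value functionals. Summing over the iterations bounds the distance to the optimal cost directly, in norm and with a rate, so there is no limit to construct and identify. Secondly, the difference of two value functionals has a positive semidefinite kernel. Uniform convergence therefore needs to be checked only on the diagonal, where the kernel is an explicit integral. From systems theory we use only the semigroup formulation of the delay equation and the variation-of-constants formula.

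Several ingredients come from earlier work. Lemma~\ref{lm:detect} is the standard output injection argument; see \cite{Zabczyk} and \cite[Lemma~2]{CPJ}. Lemma~\ref{lm:identity} is the identity \cite[(10)]{CPJ}, with a shorter derivation. The induction for monotonicity is the usual one \cite{Kleinman,CPJ}. All three are proved below. Bounding suboptimality by a squared policy update is the gradient dominance estimate of finite-dimensional LQ control; see \cite{Fazel} and \cite[Lemma~3.5]{Bu}. The rates in those works involve the smallest eigenvalue of a state covariance matrix, whereas a covariance operator in infinite dimensions is never bounded below. Telescoping along a fixed comparison policy appears in the analysis of natural policy gradients for Markov decision processes \cite{Agarwal}. The Cauchy--Schwarz inequalities for nonnegative operators \cite{RN} and kernels \cite{Aronszajn} are classical. Our contribution is their combination in Steps~2 and~3 of the proof of Theorem~\ref{thm:main}.

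Section~II sets up the control problem and proves the stability estimate. Section~III recalls the algorithm and proves the theorem. Section~IV concludes.

\textit{Notations:} $|\cdot|$ is the Euclidean or Frobenius norm, and $|u|_R^2=u^\top Ru$. Integrals without limits are over $[-\tau,0]$. The Hilbert space $\M=\mathbb{R}^n\oplus L_2([-\tau,0],\mathbb{R}^n)$ has inner product $\langle\cdot,\cdot\rangle$. Its norm and the operator norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. $\D$ is the dense subspace of pairs $(f(0),f)\in\M$ with $f$ absolutely continuous and $f'\in L_2$.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
The system under study is
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+A_dx(t-\tau)+Bu(t),
\end{equation}
with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$, constant matrices, and a constant delay $\tau>0$.\footnote{The proof also covers $\tau=0$. The integrals over $[-\tau,0]$ then vanish, and the convergence of $P_{1,i}$ and $P_{2,i}$ in Step~3 follows at once from that of $P_{0,i}$ and \eqref{eq:pe4}--\eqref{eq:pe5}.} Its state is $z(t)=(x(t),x_t)$, where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$. Initial states $z_0$ are taken in $\D$ and inputs are locally square integrable, so that $z(t)\in\D$ for all $t\ge0$. The operator $\mathbf{A}(r,f)=(Ar+A_df(-\tau),f')$ with domain $\D$ generates a strongly continuous semigroup on $\M$, and $z$ is the mild solution of $\dot z=\mathbf{A}z+\mathbf{B}u$, where $\mathbf{B}u=(Bu,0)$ \cite[Sections~2.4 and~3.1]{CZ}.

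For symmetric matrices $Q\ge0$ and $R>0$, the cost is
\begin{equation}\label{eq:cost}
J(z_0,u)=\int_0^\infty\ell(t)\dd t,\qquad \ell=x^\top Qx+|u|_R^2 .
\end{equation}

\begin{definition}
A feedback is admissible if the closed loop is globally asymptotically stable and its cost is finite for every $z_0\in\D$.
\end{definition}

Since $|x(t)|\le\|z(t)\|\le\sqrt{1+\tau}\,\|x_t\|_\infty$, we have $z(t)\to0$ if and only if $x(t)\to0$, and stability in $\M$ implies stability in the supremum norm.

\begin{assumption}\label{ass:det}
The system with output $\mathbf{C}z=Q^{1/2}x$ is exponentially detectable. That is, there are a bounded operator $\mathbf{F}:\mathbb{R}^n\to\M$ and $M,\alpha>0$ such that the semigroup $\mathbf{S}$ generated by $\mathbf{A}-\mathbf{FC}$ satisfies $\|\mathbf{S}(t)\|\le Me^{-\alpha t}$.
\end{assumption}

Stabilizability is also assumed in \cite{CPJ}. Here it enters only through the initial admissible controller.

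\subsection{Optimality and Stability}
The optimal cost is
\begin{equation}\label{eq:Vstar}
V^*(z_0)=\inf_u J(z_0,u),
\end{equation}
where the infimum is over all inputs. A feedback is optimal if it attains this infimum for every $z_0\in\D$. We do not assume that $V^*$ is quadratic or that an optimal feedback exists. Both facts will come out of the proof.

Detectability is used only through the following estimate.

\begin{lemma}\label{lm:detect}
Under Assumption~\ref{ass:det}, there is $c>0$ such that every trajectory with $J(z_0,u)<\infty$ satisfies $z(t)\to0$ and
\begin{equation}\label{eq:detect}
\sup_{t\ge0}\|z(t)\|^2+\int_0^\infty\!\|z\|^2\dd t
\le c\big(\|z_0\|^2+J(z_0,u)\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\dot z=(\mathbf{A}-\mathbf{FC})z+h$ with $h=\mathbf{F}Q^{1/2}x+\mathbf{B}u$. Then $\|h\|^2\le\kappa\ell$, where $\kappa=\|\mathbf{F}\|^2+|BR^{-1/2}|^2$. By variation of constants \cite[Section~3.2]{CZ},
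$z(t)=\mathbf{S}(t)z_0+\int_0^t\mathbf{S}(t-s)h(s)\dd s$. The Cauchy--Schwarz inequality gives
\[
\frac{\|z(t)\|^2}{2M^2}\le e^{-2\alpha t}\|z_0\|^2
+\frac{\kappa}{\alpha}\int_0^te^{-\alpha(t-s)}\ell(s)\dd s .
\]
Taking the supremum and the integral over $t$ yields \eqref{eq:detect}. The right-hand side tends to zero by dominated convergence.
\end{proof}

\section{Model-Based Policy Iteration}
The algorithm of \cite{CPJ} produces controllers and value functionals which, at $z=(r,f)\in\M$, have the form
\begin{align}
u_i(z)&=-K_{0,i}r-\int K_{1,i}(\theta)f(\theta)\dd\theta,\label{eq:ui}\\
V_i(z)&=r^\top P_{0,i}r+2r^\top\!\int P_{1,i}(\theta)f(\theta)\dd\theta\nonumber\\
&\quad+\iint f^\top(\xi)P_{2,i}(\xi,\theta)f(\theta)\dd\xi\dd\theta.\label{eq:Vi}
\end{align}
It starts from a controller $u_1$ with $K_{1,1}$ continuous, and repeats two steps for $i\ge1$.

1) \textit{Policy Evaluation:} Put $A_i=A-BK_{0,i}$, $Q_i=Q+K_{0,i}^\top RK_{0,i}$, and
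\begin{align*}
G_i(\xi,\theta)&=K_{1,i}^\top(\xi)RK_{1,i}(\theta)-K_{1,i}^\top(\xi)B^\top P_{1,i}(\theta)\\
&\quad-P_{1,i}^\top(\xi)BK_{1,i}(\theta).
\end{align*}
Find $P_{0,i}=P_{0,i}^\top$, $P_{1,i}$, and $P_{2,i}(\xi,\theta)=P_{2,i}^\top(\theta,\xi)$ with
\begin{subequations}\label{eq:pe}
\begin{align}
&A_i^\top P_{0,i}+P_{0,i}A_i+P_{1,i}(0)+P_{1,i}^\top(0)=-Q_i,\label{eq:pe1}\\
&P_{1,i}'(\theta)=A_i^\top P_{1,i}(\theta)+P_{2,i}(0,\theta)\nonumber\\
&\hspace{18mm}+(K_{0,i}^\top R-P_{0,i}B)K_{1,i}(\theta),\label{eq:pe2}\\
&(\partial_\xi+\partial_\theta)P_{2,i}(\xi,\theta)=G_i(\xi,\theta),\label{eq:pe3}\\
&P_{1,i}(-\tau)=P_{0,i}A_d,\label{eq:pe4}\\
&P_{2,i}(-\tau,\theta)=A_d^\top P_{1,i}(\theta).\label{eq:pe5}
\end{align}
\end{subequations}
The kernels are required to be continuous, and $\partial_\xi+\partial_\theta$ is the derivative in the direction $(1,1)$.

2) \textit{Policy Improvement:} Set
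\begin{equation}\label{eq:pi}
K_{0,i+1}=R^{-1}B^\top P_{0,i},\quad K_{1,i+1}=R^{-1}B^\top P_{1,i}.
\end{equation}

\begin{remark}
As in \cite{CPJ}, the theorem below concerns given solutions of \eqref{eq:pe}, and solvability is not part of its statement. In \cite{CPJ} the last two terms of $G_i$ are written as $-2K_{1,i}^\top(\xi)B^\top P_{1,i}(\theta)$. A symmetric solution of that equation also solves \eqref{eq:pe3}: transpose, exchange $\xi$ and $\theta$, and average. Every sequence considered in \cite{CPJ} is therefore covered.
\end{remark}

We have $V_i(z)=\langle z,\bP_iz\rangle$ for the bounded self-adjoint operator
\begin{equation}\label{eq:Pop}
\bP_i\begin{bmatrix}r\\f\end{bmatrix}=
\begin{bmatrix}P_{0,i}r+\int P_{1,i}(\theta)f(\theta)\dd\theta\\[1mm]
P_{1,i}^\top(\cdot)r+\int P_{2,i}(\cdot,\theta)f(\theta)\dd\theta\end{bmatrix}.
\end{equation}
With $\mathbf{B}^\top(r,f)=B^\top r$, the update \eqref{eq:pi} reads $u_{i+1}(z)=-R^{-1}\mathbf{B}^\top\bP_iz$. Along a trajectory, $u_i$ will stand for $u_i(z(t))$, whichever input $u$ is actually applied.

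\begin{lemma}\label{lm:identity}
If \eqref{eq:pe} and \eqref{eq:pi} hold, then for every trajectory of \eqref{eq:sys} and every $T>0$,
\begin{multline}\label{eq:identity}
V_i(z(T))-V_i(z_0)+\int_0^T\ell\dd t\\
=\int_0^T\big(|u-u_{i+1}|_R^2-|u_i-u_{i+1}|_R^2\big)\dd t .
\end{multline}
\end{lemma}
\begin{proof}
Drop the index $i$ from the kernels and gains. Let
\begin{gather*}
w=\int P_1x_t\dd\theta,\qquad v=\int K_1x_t\dd\theta,\\
p=\int P_2(0,\theta)x_t(\theta)\dd\theta,\qquad g=A_dx(t-\tau)-Bv,
\end{gather*}
and let $q$ be the double integral in \eqref{eq:Vi} with $f=x_t$. Then $V_i=x^\top P_0x+2x^\top w+q$, $u_i=-K_0x-v$, and $Ru_{i+1}=-B^\top(P_0x+w)$.

Write $w=\int_{t-\tau}^tP_1(s-t)x(s)\dd s$, and write $q$ in the same way over $[t-\tau,t]^2$. Equation \eqref{eq:sys}, Leibniz's rule and \eqref{eq:pe2}--\eqref{eq:pe5} give, almost everywhere,
\begin{align*}
\dot x&=A_ix+g+B(u-u_i),\\
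\dot w&=P_1(0)x-P_0g-A_i^\top w-K_0^\top Rv-p,\\
\dot q&=2x^\top p-2g^\top w-|v|_R^2 .
\end{align*}
In $\dot V_i=2(P_0x+w)^\top\dot x+2x^\top\dot w+\dot q$, the terms containing $g$, $p$ or $w^\top A_ix$ cancel. By \eqref{eq:pe1}, what remains is
\[
\dot V_i=-x^\top Qx-|u_i|_R^2-2u_{i+1}^\top R(u-u_i).
\]
Add $\ell$, complete the squares, and integrate.
\end{proof}

Properties 1)--3) below contain \cite[Theorem~1]{CPJ}, together with the uniform convergence asserted in its proof. The error of the $i$th iterate is measured by
\[
\varepsilon_i=\sup_{z\in\D\setminus\{0\}}\frac{V_i(z)-V^*(z)}{\|z\|^2}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:det} hold, let $u_1$ be admissible, and let \eqref{eq:pe} and \eqref{eq:pi} hold for every $i\ge1$. Then:
\begin{enumerate}
\item $V^*\le V_{i+1}\le V_i=J(\cdot,u_i)$ on $\D$ for every $i$.
\item Every $u_i$ is admissible.
\item $P_{0,i},P_{1,i},P_{2,i}$ converge uniformly to kernels $P_0^*,P_1^*,P_2^*$ that represent $V^*$ in the form \eqref{eq:Vi}. The gains $K_{0,i},K_{1,i}$ converge uniformly to $R^{-1}B^\top P_0^*$ and $R^{-1}B^\top P_1^*$, and the feedback $u^*$ with these gains is optimal. In particular, $V_i\to V^*$ and $u_i\to u^*$.
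\item There is a constant $\gamma$ such that $\varepsilon_{i+N}\le\gamma\varepsilon_i/N$ for all $i,N\ge1$. Thus any $N\ge2\gamma$ iterations at least halve the error.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: Admissibility and monotonicity.}
Suppose that $u_i$ is admissible. For $u=u_i$, the right-hand side of \eqref{eq:identity} vanishes and $z(T)\to0$. Hence $V_i=J(\cdot,u_i)\ge V^*\ge0$ on $\D$. For $u=u_{i+1}$, the right-hand side is nonpositive and $V_i(z(T))\ge0$. Hence
\[
J(z_0,u_{i+1})\le V_i(z_0)\le\|\bP_i\|\,\|z_0\|^2 .
\]
By Lemma~\ref{lm:detect}, this closed loop satisfies $z(t)\to0$ and $\|z(t)\|^2\le c(1+\|\bP_i\|)\|z_0\|^2$, so $u_{i+1}$ is admissible. Induction proves 1) and 2). Since $\D$ is dense, it follows that, for $k\ge i$,
\begin{equation}\label{eq:order}
0\le\bP_k\le\bP_i\le\bP_1,\qquad \|\bP_i-\bP_k\|\le\varepsilon_i\le\|\bP_1\|.
\end{equation}

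\textit{Step 2: Telescoping.}
A bounded self-adjoint operator $\bD\ge0$ satisfies $\|\bD z\|^2\le\|\bD\|\langle z,\bD z\rangle$, by the Cauchy--Schwarz inequality for the form $\langle\cdot,\bD\,\cdot\rangle$ applied to $z$ and $\bD z$. Take $\bD=\bP_j-\bP_{j+1}$, so that $u_{j+1}-u_{j+2}=-R^{-1}\mathbf{B}^\top\bD$. With $\beta=|BR^{-1/2}|^2\|\bP_1\|$, we obtain
\begin{equation}\label{eq:key}
|u_{j+1}(z)-u_{j+2}(z)|_R^2\le\beta\big(V_j(z)-V_{j+1}(z)\big).
\end{equation}

Fix $z_0\in\D$ and any input $u$ with $J=J(z_0,u)<\infty$. Its trajectory $z(t)$ does not depend on $j$, and tends to zero by Lemma~\ref{lm:detect}. In \eqref{eq:identity} with index $j+1$, drop the nonnegative term $|u-u_{j+2}|_R^2$, use \eqref{eq:key}, and let $T\to\infty$. This gives
\[
V_{j+1}(z_0)-J\le\beta\int_0^\infty(V_j-V_{j+1})(z(t))\dd t .
\]
Sum over $j=i,\dots,i+N-1$. The right-hand sides telescope, and $V_{j+1}\ge V_{i+N}\ge V^*$. Therefore, by \eqref{eq:detect},
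\begin{align*}
N\big(V_{i+N}(z_0)-J\big)&\le\beta\int_0^\infty(V_i-V_{i+N})(z(t))\dd t\\
&\le\beta c\,\varepsilon_i\big(\|z_0\|^2+J\big).
\end{align*}
Now let $J$ approach its infimum $V^*(z_0)\le\|\bP_1\|\|z_0\|^2$. This proves 4) with $\gamma=\beta c(1+\|\bP_1\|)$. In particular, $\varepsilon_i\to0$.

\textit{Step 3: The kernels and the controller.}
By \eqref{eq:order}, $\bP_i$ is a Cauchy sequence in norm. Taking $f=0$ in \eqref{eq:Pop} shows that $P_{0,i}$ converges and that $P_{1,i}$ converges in $L_2$. By \eqref{eq:pi}, $K_{1,i}$ also converges in $L_2$. Hence $s\mapsto G_i(s,s)$ converges in $L_1$. Integrating \eqref{eq:pe3} along the diagonal and using \eqref{eq:pe4}--\eqref{eq:pe5} gives
\[
P_{2,i}(\theta,\theta)=A_d^\top P_{0,i}A_d+\int_{-\tau}^\theta G_i(s,s)\dd s ,
\]
so $P_{2,i}(\theta,\theta)$ converges uniformly in $\theta$.

For $k\ge i$ and $j=0,1,2$, put $D_j=P_{j,i}-P_{j,k}$. By \eqref{eq:order}, $V_i-V_k\ge0$ on $\M$. Evaluate it at $(r,a\varphi+b\psi)$, where $r,a,b\in\mathbb{R}^n$ and $\varphi,\psi$ are the uniform probability densities on subintervals of $[-\tau,0]$ shrinking to $\xi$ and $\theta$. Since the kernels are continuous,
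\begin{equation}\label{eq:psd}
\begin{bmatrix}
D_0&D_1(\xi)&D_1(\theta)\\
D_1^\top(\xi)&D_2(\xi,\xi)&D_2(\xi,\theta)\\
D_1^\top(\theta)&D_2(\theta,\xi)&D_2(\theta,\theta)
\end{bmatrix}\ge0 .
\end{equation}
The diagonal blocks tend to zero uniformly as $i,k\to\infty$. No entry of a positive semidefinite matrix exceeds the largest diagonal entry in absolute value. Hence all three kernels converge uniformly, and so do the gains by \eqref{eq:pi}. The limit kernels represent $V^*$ because $\varepsilon_i\to0$.

Finally, along the trajectory driven by $u^*$, \eqref{eq:identity} gives
\[
\int_0^T\ell\dd t\le V_i(z_0)+\int_0^T|u^*-u_{i+1}|_R^2\dd t .
\]
Letting $i\to\infty$ and then $T\to\infty$ yields $J(z_0,u^*)\le V^*(z_0)$. Thus $u^*$ is optimal, and 3) is proved.
\end{proof}

\begin{remark}
The test functions leading to \eqref{eq:psd} also show that a functional of the form \eqref{eq:Vi} determines its continuous symmetric kernels. Hence $P_0^*,P_1^*,P_2^*$ and $u^*$ are the same objects as in \cite[(4)--(5)]{CPJ}, where they are introduced through the Riccati equation.
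\end{remark}

\begin{remark}
The closed loops are exponentially stable, uniformly in $i$. Put $c_1=c(1+\|\bP_1\|)$. Under $u_i$, Lemma~\ref{lm:detect} and 1) give $\|z(t)\|^2\le c_1\|z(s)\|^2$ for $s\le t$, and $\int_0^\infty\|z\|^2\dd s\le c_1\|z_0\|^2$. Integrating the first bound over $s\in[0,t]$ yields $t\|z(t)\|^2\le c_1^2\|z_0\|^2$. The norm of the state is therefore at least halved over every interval of length $4c_1^2$. By density, these bounds hold for all initial states in $\M$, including all continuous histories.
\end{remark}

\begin{remark}
In \cite{CPJ}, pointwise convergence of the kernels is inferred from strong operator convergence, and equicontinuity from the differentiability of each kernel. Both inferences need a further argument. For example, the smooth kernels $\cos(k\xi)\cos(k\theta)$ define operators that tend strongly to zero, yet they are not equicontinuous and do not tend to zero pointwise. Step~3 replaces both inferences. It supplies the uniform convergence used in the data-driven result \cite[Theorem~2]{CPJ}. The other ingredient of that result, a least-squares estimate at a fixed iteration, is not treated here.
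\end{remark}

\section{Conclusions}
For a detectable time-delay system and an admissible initial controller, the convergence of model-based PI follows from one trajectory identity, the inequality \eqref{eq:key}, and a telescoping sum. Positivity then carries uniform convergence from the diagonal to the whole kernel. The proof dispenses with Datko's lemma, the monotone convergence theorem for operators, the passage to the limit in the evaluation equations, existence and uniqueness for the Riccati equation, and equicontinuity. It also shows that the value functionals converge geometrically from every admissible initial controller of the form \eqref{eq:ui}.

\begin{thebibliography}{99}
\bibitem{Ross} D.~W. Ross and I.~Fl\"ugge-Lotz, ``An optimal control problem for systems with differential-difference equation dynamics,'' \emph{SIAM J. Control}, vol.~7, pp.~609--623, 1969.

\bibitem{CZ} R.~F. Curtain and H.~Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. New York: Springer, 1995.

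\bibitem{Kleinman} D.~L. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Trans. Autom. Control}, vol.~13, pp.~114--115, 1968.

\bibitem{KB} H.~J. Kushner and D.~I. Barnea, ``On the control of a linear functional-differential equation with quadratic cost,'' \emph{SIAM J. Control}, vol.~8, pp.~257--272, 1970.

\bibitem{CR} R.~F. Curtain and L.~Rodman, ``Comparison theorems for infinite-dimensional Riccati equations,'' \emph{Syst. Control Lett.}, vol.~15, pp.~153--159, 1990.

\bibitem{BSZ} J.~A. Burns, E.~W. Sachs, and L.~Zietsman, ``Mesh independence of Kleinman--Newton iterations for Riccati equations in Hilbert space,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~2663--2692, 2008.

\bibitem{CPJ} L.~Cui, B.~Pang, and Z.-P. Jiang, ``Learning-based adaptive optimal control of linear time-delay systems: A policy iteration approach,'' arXiv:2210.00204, 2022.

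\bibitem{Reis} T.~Reis, ``A Newton--Kleinman iteration for infinite-dimensional linear-quadratic optimal control,'' arXiv:2610.03242, 2026.

\bibitem{Zabczyk} J.~Zabczyk, ``Remarks on the algebraic Riccati equation in Hilbert space,'' \emph{Appl. Math. Optim.}, vol.~2, pp.~251--258, 1976.

\bibitem{Fazel} M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2018, arXiv:1801.05039.

\bibitem{Bu} J.~Bu, A.~Mesbahi, and M.~Mesbahi, ``Policy gradient-based algorithms for continuous-time linear quadratic control,'' arXiv:2006.09178, 2020.

\bibitem{Agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol.~22, no.~98, pp.~1--76, 2021.

\bibitem{RN} F.~Riesz and B.~Sz.-Nagy, \emph{Functional Analysis}. New York: Ungar, 1955.

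\bibitem{Aronszajn} N.~Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, vol.~68, pp.~337--404, 1950.
\end{thebibliography}

\end{document}
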